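\documentclass[11pt,twoside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm}
\usepackage{cite}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Th}{\mathcal T_h}
\newcommand{\dTh}{\partial\mathcal T_h}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\sv}{\mathsf v}
\newcommand{\sw}{\mathsf w}
\newcommand{\se}{\mathsf e}
\newcommand{\sy}{\mathsf y}
\newcommand{\sz}{\mathsf z}

\begin{document}

\title{A Short Error Analysis of an EDG Method for\\
Distributed Optimal Control of the Poisson Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the error estimates of Zhang, Zhang, and Singler for an
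embedded discontinuous Galerkin (EDG) discretization of an unconstrained distributed
control problem for the Poisson equation. For a convex polyhedral domain,
shape-regular quasi-uniform meshes, polynomial degree $k\ge1$, and a smooth solution,
the state, dual state, and control converge with order $k+1$, and the fluxes with
order $k$. The proof tests one error equation twice. The term coupling the state and
the dual state vanishes both times, so the only other problem needed is the Poisson
equation itself.
\end{abstract}

%------------------------------------------------------------------------------
\section{Introduction}
%------------------------------------------------------------------------------

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded convex polyhedral domain with
boundary $\Gamma$, and let $\gamma>0$. We study the problem of minimizing
\[
J(u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u\|_{L^2(\Omega)}^2
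\]
over all controls $u\in L^2(\Omega)$, where the state $y$ solves $-\Delta y=f+u$ in
$\Omega$ and $y=g$ on $\Gamma$. The minimizer is characterized, together with a dual
state $z$, by
\begin{subequations}\label{opt}
\begin{align}
-\Delta y&=f+u\quad\ \text{in }\Omega, & y&=g\quad\text{on }\Gamma,\\
-\Delta z&=y_d-y\quad\text{in }\Omega, & z&=0\quad\text{on }\Gamma,\\
\gamma u&=z\qquad\quad\ \text{in }\Omega.
\end{align}
\end{subequations}
The fluxes are $\bm q=-\nabla y$ and $\bm p=-\nabla z$.

Embedded discontinuous Galerkin (EDG) methods are hybridizable discontinuous Galerkin
(HDG) methods whose numerical traces are continuous. They were introduced in
\cite{GCS} and analyzed for the Poisson equation in \cite{CGSS}. Zhang, Zhang, and
Singler \cite{ZZS} applied an EDG method of degree $k$ to \eqref{opt} and obtained
\begin{equation}\label{rates}
\begin{aligned}
\|y-y_h\|_{0,\Omega}+\|z-z_h\|_{0,\Omega}+\|u-u_h\|_{0,\Omega}&=O(h^{k+1}),\\
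\|\bm q-\bm q_h\|_{0,\Omega}+\|\bm p-\bm p_h\|_{0,\Omega}&=O(h^{k}).
\end{aligned}
\end{equation}
Their proof has seven steps. It introduces an auxiliary discrete problem driven by
the exact control, makes an energy argument and a duality argument for each of its two
equations, and then compares it with the scheme. EDG methods for the control of
convection diffusion equations are treated in \cite{ZZS2,CFSZ}.

The auxiliary problem is known to be unnecessary for energy estimates. After a
rescaling, the coupling in \eqref{opt} is skew-symmetric, and the two equations can be
estimated together; see Brenner, Liu, and Sung \cite{BLS} and Gaspoz, Kreuzer, Veeser,
and Wollner \cite[Remarks 2.5 and 3.3]{GKVW} for conforming methods. The closest work
of this kind is that of Liu and Zhang \cite{LZ}, who prove an inf-sup condition and
energy estimates for an HDG method with bounded stabilization parameters.
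Henr\'iquez and Solano \cite{HS} use a weighted energy of the coupled system for an
unfitted HDG method.

Our observation is that the coupling also drops out of the duality argument. Suppose
that $S$ is a constant skew-symmetric matrix and that $\psi$ is a vector-valued
function with $-\Delta\psi=e_h$ in $\Omega$ and $\psi=0$ on $\Gamma$. Then
\[
\int_\Omega Se_h\cdot e_h=0
\qquad\text{and}\qquad
\int_\Omega Se_h\cdot\psi=\sum_{j=1}^d\int_\Omega S\partial_j\psi\cdot\partial_j\psi=0 .
\]
If $e_h$ is piecewise polynomial, the second identity remains true when $\psi$ is
replaced by its $L^2$ projection. Hence one energy test and one duality test, the same
two that are needed for the Poisson equation alone, prove all of \eqref{rates}. We need
no auxiliary discrete problem, inf-sup condition, coupled dual system, or absorption of
small terms. We are not aware of an earlier use of the second cancellation for this
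purpose.

The remaining tools are borrowed. We eliminate the fluxes with a lifting operator, as
in \cite{ABCM} and, for hybridized methods, \cite{Oikawa}. We measure the consistency
error by a residual, as Perugia and Sch\"otzau \cite{PS} do. The duality argument is
that of Aubin and Nitsche, and the pairing of the $L^2$ projection with a continuous
interpolant is taken from \cite{ZZS}.

Section~\ref{sec:EDG} recalls the method. In Section~\ref{sec:analysis} we prove
\eqref{rates} for $k\ge1$ and smooth solutions, under the usual approximation and
inverse estimates for the mesh. The proof also gives a weighted form of the estimates
whose constants do not depend on $\gamma$.

%------------------------------------------------------------------------------
\section{EDG scheme for the optimal control problem}\label{sec:EDG}
%------------------------------------------------------------------------------

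\subsection{Notation}

We write $\|\cdot\|_{m,D}$ and $|\cdot|_{m,D}$ for the norm and seminorm of $H^m(D)$,
and omit $D$ when $D=\Omega$. Let $\Th$ be a partition of $\Omega$ into polyhedral
elements of diameter at most $h$. Its faces form the set $\varepsilon_h$, and its
interior faces form the set $\varepsilon_h^o$. Put
\[
(v,w)_{\Th}=\sum_{K\in\Th}\int_K vw,\qquad
\langle v,w\rangle_{\dTh}=\sum_{K\in\Th}\int_{\partial K}vw,\qquad
\langle v,w\rangle_\Gamma=\int_\Gamma vw,
\]
with norms $\|\cdot\|_{\Th}$, $\|\cdot\|_{\dTh}$, and $\|\cdot\|_\Gamma$. Derivatives
are taken element by element, and $\bm n$ is the outward unit normal on $\partial K$.

Let $W_h$ be the space of functions that are polynomials of degree at most $k$ on each
element, and let $\bm V_h=[W_h]^d$. The $L^2$ projections onto these spaces are $\Pi_W$
and $\bm\Pi_V$. Let $M_h$ be the space of functions on $\varepsilon_h$ that are
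polynomials of degree at most $k$ on each face, and set
\[
\widetilde M_h=M_h\cap\mathcal C^0(\varepsilon_h),\qquad
\widetilde M_h(o)=\{\mu\in M_h:\ \mu|_{\varepsilon_h^o}\text{ is continuous and }
\mu=0\text{ on the boundary faces}\}.
\]
Finally, $I_h$ is a linear interpolation operator into $\widetilde M_h$ such that
$I_h\phi|_\Gamma$ depends only on $\phi|_\Gamma$. In particular,
$I_hg:=I_hy|_\Gamma$ is determined by $g$.

\subsection{The EDG Formulation}

The unknowns of the method of \cite{ZZS} are $\bm q_h,\bm p_h\in\bm V_h$,
$y_h,z_h,u_h\in W_h$, and two traces $\widehat y_h,\widehat z_h\in M_h$. The traces are
continuous on $\varepsilon_h^o$, and $\widehat y_h=I_hg$ and $\widehat z_h=0$ on the
boundary faces. With the numerical fluxes
\[
\widehat{\bm q}_h\cdot\bm n=\bm q_h\cdot\bm n+h^{-1}(y_h-\widehat y_h),\qquad
\widehat{\bm p}_h\cdot\bm n=\bm p_h\cdot\bm n+h^{-1}(z_h-\widehat z_h)
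\qquad\text{on }\dTh,
\]
the equations are
\begin{subequations}\label{EDG}
\begin{align}
(\bm q_h,\bm r)_{\Th}-(y_h,\nabla\cdot\bm r)_{\Th}
 +\langle\widehat y_h,\bm r\cdot\bm n\rangle_{\dTh}&=0,\label{EDGa}\\
-(\bm q_h,\nabla v)_{\Th}+\langle\widehat{\bm q}_h\cdot\bm n,v\rangle_{\dTh}
 &=(f+u_h,v)_{\Th},\label{EDGb}\\
(\bm p_h,\bm r)_{\Th}-(z_h,\nabla\cdot\bm r)_{\Th}
 +\langle\widehat z_h,\bm r\cdot\bm n\rangle_{\dTh}&=0,\label{EDGc}\\
-(\bm p_h,\nabla v)_{\Th}+\langle\widehat{\bm p}_h\cdot\bm n,v\rangle_{\dTh}
 &=(y_d-y_h,v)_{\Th},\label{EDGd}\\
\langle\widehat{\bm q}_h\cdot\bm n,\widehat v\rangle_{\dTh}
 =\langle\widehat{\bm p}_h\cdot\bm n,\widehat v\rangle_{\dTh}&=0,\label{EDGe}\\
(z_h-\gamma u_h,v)_{\Th}&=0,\label{EDGf}
\end{align}
\end{subequations}
for all $\bm r\in\bm V_h$, $v\in W_h$, and $\widehat v\in\widetilde M_h(o)$. The last
equation says that $u_h=\gamma^{-1}z_h$.

%------------------------------------------------------------------------------
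\section{Error Analysis}\label{sec:analysis}
%------------------------------------------------------------------------------

We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $h$, $\gamma$, and the
functions involved. The mesh and $I_h$ enter the proof only through the standard
bounds \eqref{bounds} below. These hold, for example, on shape-regular quasi-uniform
simplicial meshes.

\begin{theorem}\label{main}
Let $\Omega$ be a bounded convex polyhedral domain, let $k\ge1$ and $h\le1$, and let
\eqref{bounds} hold. Suppose that $f,y_d\in L^2(\Omega)$ and that the solution of
\eqref{opt} satisfies $y\in H^{k+2}(\Omega)$ and $z\in H^{k+1}(\Omega)$. Then
\begin{subequations}\label{weighted}
\begin{align}
\sqrt\gamma\,\|\bm q-\bm q_h\|_{\Th}+\|\bm p-\bm p_h\|_{\Th}
&\lesssim h^{k}\big(\sqrt\gamma\,|y|_{k+1}+|z|_{k+1}\big),\label{weighted_a}\\
\sqrt\gamma\,\|y-y_h\|_{\Th}+\|z-z_h\|_{\Th}+\gamma\|u-u_h\|_{\Th}
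&\lesssim h^{k+1}\big(\sqrt\gamma\,|\bm q|_{k+1}+\sqrt\gamma\,|y|_{k+1}+|z|_{k+1}\big).
\label{weighted_b}
\end{align}
\end{subequations}
\end{theorem}

For fixed $\gamma$, the theorem bounds each flux error by $C_\gamma h^kE$ and each of
the other three errors by $C_\gamma h^{k+1}E$, where
$E=|\bm q|_{k+1}+|y|_{k+1}+|\bm p|_{k+1}+|z|_{k+1}$. These are the five estimates of
\cite[Theorem 3.1]{ZZS}. The restriction $k\ge1$ is implicit there, since for $k=0$
the space $\widetilde M_h$ contains only constants.

\subsection{Preliminary material}

The bounds we use are, for $1\le s\le k$ and $\bm r\in\bm V_h$,
\begin{subequations}\label{bounds}
\begin{align}
\|\phi-\Pi_W\phi\|_{\Th}+h\|\nabla(\phi-\Pi_W\phi)\|_{\Th}
 &\lesssim h^{s+1}|\phi|_{s+1},\label{b1}\\
\|\phi-\Pi_W\phi\|_{\dTh}+\|\phi-I_h\phi\|_{\dTh}
 +h\|\nabla\phi-\bm\Pi_V\nabla\phi\|_{\dTh}
 &\lesssim h^{s+1/2}|\phi|_{s+1},\label{b2}\\
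\|\bm r\|_{\dTh}&\lesssim h^{-1/2}\|\bm r\|_{\Th},\label{b3}\\
\|\phi-I_h\phi\|_\Gamma&\lesssim h^{k+1}\big(|\phi|_{k+1}+|\nabla\phi|_{k+1}\big).\label{b4}
\end{align}
\end{subequations}
On shape-regular quasi-uniform simplicial meshes, \eqref{b1}--\eqref{b3} are textbook
estimates \cite{BS}, with $I_h$ the Scott--Zhang operator \cite{SZ} or, for $d\le3$,
the Lagrange interpolant. The bound \eqref{b4} follows from the local form of
\eqref{b2}. Indeed, summing over the elements with a face on $\Gamma$ gives
$\|\phi-I_h\phi\|_\Gamma\lesssim h^{k+1/2}|\phi|_{k+1,D}$, where $D\subset\Omega$ is
the strip of width $2h$ along $\Gamma$. One then applies the standard inequality
$\|v\|_{0,D}\lesssim h^{1/2}\|v\|_1$ to the derivatives of $\phi$ of order $k+1$.
(This inequality is the trace theorem, integrated over dilates of $\Gamma$.)

We work with \emph{pairs} $\sv=(v,\widehat v)$, where $v$ is in $H^1$ on each element
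and $\widehat v\in L^2(\varepsilon_h)$, and we put $[\sv]=v-\widehat v$ on $\dTh$. A
function $\phi\in H^1(\Omega)$ is identified with the pair
$(\phi,\phi|_{\varepsilon_h})$, so that $[\phi]=0$. The test pairs form the space
$X_h=W_h\times\widetilde M_h(o)$. Define the lifting $L\sv\in\bm V_h$ and the discrete
gradient $G\sv$ by
\begin{equation}\label{lift}
(L\sv,\bm r)_{\Th}=\langle[\sv],\bm r\cdot\bm n\rangle_{\dTh}
\quad\forall\bm r\in\bm V_h,\qquad G\sv=\nabla v-L\sv,
\end{equation}
and set
\[
a(\sv,\sw)=(G\sv,G\sw)_{\Th}+h^{-1}\langle[\sv],[\sw]\rangle_{\dTh},\qquad
\tn{\sv}=a(\sv,\sv)^{1/2},\qquad P\phi=(\Pi_W\phi,I_h\phi).
\]
The form $a$ is symmetric and positive semidefinite, so it obeys the Cauchy--Schwarz
inequality.

\begin{lemma}\label{lem:a}
Let $1\le s\le k$ and $\phi\in H^{s+1}(\Omega)$. For every pair $\sv$,
\begin{equation}\label{green}
a(\phi,\sv)=(-\Delta\phi,v)_{\Th}+\langle\partial_n\phi,\widehat v\rangle_\Gamma
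+R(\phi,\sv),
\end{equation}
where
$R(\phi,\sv)=\langle(\nabla\phi-\bm\Pi_V\nabla\phi)\cdot\bm n,[\sv]\rangle_{\dTh}$.
Moreover,
\begin{equation}\label{approx}
|R(\phi,\sv)|\lesssim h^s|\phi|_{s+1}\tn{\sv},\qquad
\tn{\phi-P\phi}\lesssim h^s|\phi|_{s+1}.
\end{equation}
\end{lemma}

\begin{proof}
Since $[\phi]=0$, we have $G\phi=\nabla\phi$, and \eqref{lift} gives
\[
a(\phi,\sv)=(\nabla\phi,\nabla v)_{\Th}
-\langle\bm\Pi_V\nabla\phi\cdot\bm n,[\sv]\rangle_{\dTh}.
\]
Integrate the first term by parts and write $v=[\sv]+\widehat v$ on $\dTh$. The terms
with $\widehat v$ cancel on interior faces, which proves \eqref{green}. The bound on
$R$ follows from \eqref{b2} and $\|[\sv]\|_{\dTh}\le h^{1/2}\tn{\sv}$. Taking
$\bm r=L\sv$ in \eqref{lift} and using \eqref{b3} gives
$\|L\sv\|_{\Th}\lesssim h^{-1/2}\|[\sv]\|_{\dTh}$. Therefore
\[
\tn{\phi-P\phi}\lesssim\|\nabla(\phi-\Pi_W\phi)\|_{\Th}
+h^{-1/2}\|\Pi_W\phi-I_h\phi\|_{\dTh}\lesssim h^s|\phi|_{s+1}
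\]
by \eqref{b1} and \eqref{b2}.
\end{proof}

We now combine the state and the dual state in one $\mathbb R^2$-valued unknown. With
$\sy_h=(y_h,\widehat y_h)$ and $\sz_h=(z_h,\widehat z_h)$, let
\[
w=\begin{pmatrix}\sqrt\gamma\,y\\ z\end{pmatrix},\qquad
\sw_h=\begin{pmatrix}\sqrt\gamma\,\sy_h\\ \sz_h\end{pmatrix},\qquad
F=\begin{pmatrix}\sqrt\gamma\,f\\ y_d\end{pmatrix},\qquad
S=\frac1{\sqrt\gamma}\begin{pmatrix}0&-1\\1&0\end{pmatrix},
\]
and write $\sw_h=(w_h,\widehat w_h)$. Operators act on each component and bilinear
forms are summed over the components, so Lemma~\ref{lem:a} still applies. The matrix
$S$ is skew-symmetric, and eliminating $u$ from \eqref{opt} gives
\begin{equation}\label{system}
-\Delta w+Sw=F\quad\text{in }\Omega .
\end{equation}

\begin{proposition}\label{prop}
The EDG equations \eqref{EDG} have exactly one solution. It satisfies
$\bm q_h=-G\sy_h$, $\bm p_h=-G\sz_h$, and
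\begin{equation}\label{primal}
a(\sw_h,\sv)+(Sw_h,v)_{\Th}=(F,v)_{\Th}\qquad\forall\,\sv\in[X_h]^2 .
\end{equation}
\end{proposition}

\begin{proof}
Consider any solution. After integration by parts, \eqref{EDGa} reads
$(\bm q_h+G\sy_h,\bm r)_{\Th}=0$ for all $\bm r\in\bm V_h$, so $\bm q_h=-G\sy_h$.
For $\sv\in X_h$, subtract \eqref{EDGe} from \eqref{EDGb} and use \eqref{lift}:
\[
(f+u_h,v)_{\Th}=-(\bm q_h,\nabla v)_{\Th}
+\langle\bm q_h\cdot\bm n+h^{-1}[\sy_h],[\sv]\rangle_{\dTh}=a(\sy_h,\sv).
\]
In the same way, $\bm p_h=-G\sz_h$ and $(y_d-y_h,v)_{\Th}=a(\sz_h,\sv)$. Since
$u_h=\gamma^{-1}z_h$, these two equations give \eqref{primal}.

The linear system \eqref{EDG} is square. If the data vanish, we may take $\sv=\sw_h$
in \eqref{primal} and obtain $\tn{\sw_h}=0$. Then $[\sw_h]=0$ and $\nabla w_h=0$, so
$w_h$ is a constant that vanishes on $\Gamma$. All the unknowns are therefore zero.
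\end{proof}

\subsection{Proof of Main Result}

Define the error and its discrete part by
\[
\se=(e,\widehat e)=w-\sw_h,\qquad \se_h=(e_h,\widehat e_h)=Pw-\sw_h .
\]
Then $e_h=\Pi_We$. Also $\se_h\in[X_h]^2$, because $\widehat w_h=I_hw$ on $\Gamma$.

\subsubsection{Step 1: The error equation.}

For $\sv\in[X_h]^2$, equations \eqref{green} and \eqref{system} give
$a(w,\sv)+(Sw,v)_{\Th}=(F,v)_{\Th}+R(w,\sv)$. Subtract \eqref{primal}. Since $v$ is
piecewise polynomial, $(Se,v)_{\Th}=(Se_h,v)_{\Th}$, and we obtain
\begin{equation}\label{err}
a(\se,\sv)+(Se_h,v)_{\Th}=R(w,\sv)\qquad\forall\,\sv\in[X_h]^2 .
\end{equation}

\subsubsection{Step 2: Estimates for the fluxes by an energy argument.}

Take $\sv=\se_h$ in \eqref{err}. The coupling term $(Se_h,e_h)_{\Th}$ is zero, so
\eqref{approx} gives
\[
\tn{\se_h}^2=R(w,\se_h)-a(w-Pw,\se_h)\lesssim h^k|w|_{k+1}\tn{\se_h}.
\]
By the triangle inequality and \eqref{approx},
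\begin{equation}\label{energy}
\tn{\se}\lesssim h^k|w|_{k+1}.
\end{equation}
The two components of $G\se$ are $\sqrt\gamma\,(\bm q_h-\bm q)$ and $\bm p_h-\bm p$.
This proves \eqref{weighted_a}.

\subsubsection{Step 3: Estimates for the states and the control by a duality argument.}

Let $\psi\in[H_0^1(\Omega)]^2$ solve $-\Delta\psi=e_h$. Since $\Omega$ is convex,
$\|\psi\|_2\lesssim\|e_h\|_{\Th}$; see \cite[Chapter 3]{Grisvard}. Take
$\sv=P\psi\in[X_h]^2$ in \eqref{err}. The coupling term is again zero:
\[
(Se_h,\Pi_W\psi)_{\Th}=(Se_h,\psi)_{\Th}=(-S\Delta\psi,\psi)_{\Th}
=\sum_{j=1}^d(S\partial_j\psi,\partial_j\psi)_{\Th}=0 .
\]
As $[\psi]=0$, what remains is $a(\se,P\psi)=-R(w,\psi-P\psi)$. Now apply
\eqref{green} to $\psi$ and $\se$, and note that
$(-\Delta\psi,e)_{\Th}=(e_h,e)_{\Th}=\|e_h\|_{\Th}^2$. This yields
\begin{equation}\label{dual}
\|e_h\|_{\Th}^2=a(\se,\psi-P\psi)-R(w,\psi-P\psi)-R(\psi,\se)
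-\langle\partial_n\psi,w-I_hw\rangle_\Gamma .
\end{equation}
By \eqref{energy} and \eqref{approx}, with $s=k$ for $w$ and $s=1$ for $\psi$, each of
the first three terms is at most $Ch^{k+1}|w|_{k+1}\|\psi\|_2$ in absolute value. By
the trace theorem, the last is at most $C\sqrt\gamma\,\|y-I_hy\|_\Gamma\|\psi\|_2$.
Using $\|\psi\|_2\lesssim\|e_h\|_{\Th}$, then \eqref{b1} and \eqref{b4}, we conclude
that
\[
\|e\|_{\Th}\le\|w-\Pi_Ww\|_{\Th}+\|e_h\|_{\Th}
\lesssim h^{k+1}\big(|w|_{k+1}+\sqrt\gamma\,|\bm q|_{k+1}\big).
\]
The two components of $e$ are $\sqrt\gamma\,(y-y_h)$ and $z-z_h=\gamma(u-u_h)$. This
proves \eqref{weighted_b} and completes the proof of Theorem~\ref{main}.\qed

\begin{remark}
The last term of \eqref{dual} does not appear in the proof of Lemma 3.7 in the arXiv
version of \cite{ZZS}, where $y-I_hy$ is taken to vanish on $\Gamma$. The term is
present when $g\ne I_hg$, and it is our only reason for using \eqref{b4}.
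\end{remark}

\begin{remark}
The error analysis uses the trace space only to know that $Pw-\sw_h$ and $P\psi$ are
test pairs. It therefore applies unchanged if the traces are required to be continuous
on all of $\varepsilon_h$, including the points where interior faces meet $\Gamma$.
\end{remark}

%------------------------------------------------------------------------------
\section{Conclusions}
%------------------------------------------------------------------------------

The error estimates of \cite{ZZS}, which are illustrated numerically there, follow
from the single equation \eqref{err} and the two test pairs $\se_h$ and $P\psi$. The
matrix $S$ vanishes from both tests. This is why the constants in \eqref{weighted} do
not depend on $\gamma$, although the seminorms of the solution may. The argument uses
the absence of control constraints, the fact that both control and observation act on
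all of $\Omega$, and the self-adjointness of the Laplacian. We make no claim for
problems that lack this structure.

\end{document}
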